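\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}

\title{Low Rank plus Sparse Vector Autoregressions\\ from Logarithmically Many Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Vector autoregressions with a low-rank plus sparse transition matrix are used to learn Granger causal networks in the presence of common factors. For $p$ series, rank $r$, $s$ edges and $N$ observations, Basu, Li and Michailidis bound the squared estimation error by a multiple of $(rp+s\log p)/N$, plus a term that does not vanish with $N$. Their theorem needs $N\gtrsim p$, and much more when the factors are strong. We give a polynomial-time estimator that attains this rate for the network, without the additional term, from order $(k+r)\log p$ observations, where $k$ is the maximal degree. It suffices that the low-rank component be incoherent, that the innovations be well conditioned, and that every group of $2k$ series have a bounded spectral density. Weak and pervasive factors are both allowed. When $N\lesssim p$, a bound on the spectral norm of the sparse component can replace incoherence. Under the original hypotheses, with spikiness $\alpha$, the same method lowers the non-vanishing term from $s\alpha^2/p^2$ to $\min(s,rk^2)\alpha^2/p^2$, and we prove a matching lower bound.
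\end{abstract}

\section{Introduction}

Panels of time series in finance, macroeconomics and neuroscience often contain more series than time points. A few common forces move all the series together, and the analyst wants the network of direct lead-lag effects that remains once these forces are accounted for. A convenient description is the vector autoregressive (VAR) model
\begin{equation}\label{eq:model}
X^t=B'X^{t-1}+\epsilon^t,\qquad B=L^*+S^*,
\end{equation}
where $X^t\in\mathbb R^p$, the matrix $L^*$ of rank $r$ carries the common forces, and the $s$ nonzero entries of $S^*$ form the Granger causal network.

The basic guarantee for this model is Proposition 4 of Basu, Li and Michailidis \cite{BLM}, which builds on \cite{ANW}. Let $\MM$ and $\mm$ be the largest and smallest eigenvalues of the spectral density over all frequencies. If $\|L^*\|_{\max}\le\alpha/p$ and $N\gtrsim p\MM^2/\mm^2$, then least squares with nuclear and $\ell_1$ penalties satisfies, with high probability,
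\begin{equation}\label{eq:blm}
\|\hat S-S^*\|_F^2+\|\hat L-L^*\|_F^2\lesssim K_B\,\frac{rp+s\log p}{N}+\frac{s\alpha^2}{p^2},
\end{equation}
where $K_B$ is a spectral constant recalled in Section \ref{sec:model}.\footnote{In \cite{BLM} the last term carries a factor that changes when the process is rescaled. We quote the scale-invariant form, which is the one their Proposition 1 yields.} This result has three limitations. It says nothing when $N<p$. Its last term persists however long the series are. Finally, a single factor that affects every series at unit strength can raise the required sample size to order $p^5$ (Section \ref{sec:example}).

Extensions to heavy tails \cite{HM} and change points \cite{BSM} retain the bound on $\|L^*\|_{\max}$. For a directly observed matrix, incoherence of the singular vectors is known to give exact identification \cite{CSPW,HKZ,Net}. Chai and Fan \cite{CF} use it to remove the non-vanishing term under general noise, through a nonconvex program with $s$ at most of order $p$; see \cite{Pal} for Ornstein--Uhlenbeck processes. The restricted strong convexity used in \cite{BLM,CF} requires curvature along all rank-one matrices, and in a VAR this forces $N\ge p$.

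Fewer results cover $N<p$. The closest is due to Jalali and Sanghavi \cite{JS}, who recover the graph of a linear system with latent coordinates from a horizon of order $k^3\log p$, where $k$ is the maximal degree. Their conclusion is entrywise, which ours is not, but they need the whole system to be a contraction and its covariance to satisfy an irrepresentability condition. Mardani, Mateos and Giannakis \cite{MMG} separate a low-rank matrix from a compressed sparse one, without noise and for a nearly isometric design. Factor-adjusted VAR methods \cite{MPS,KM} allow $N<p$ under assumptions on the strength of the factors.

In this paper we address the three limitations with one method. For incoherent $L^*$, we estimate $S^*$ at the rate $\{rp+s\log(ep^2/s)\}/N$, with no further term, once $N\gtrsim(k+r)\log p$. Temporal dependence enters only through groups of $2k$ series. For $N\lesssim p$ and bounded $\|S^*\|_2$, the same rate holds with no incoherence or spikiness assumption. Under the hypotheses of \cite{BLM} we recover \eqref{eq:blm} and reduce its last term to the optimal order.

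The estimator does not penalize $L^*$. It eliminates $L^*$ by multiplying the responses by a relaxed projection, and each round of a convex program halves the error in $S^*$. In the analysis, the lagged innovations serve as instruments and take the place of restricted strong convexity. The main probabilistic step shows that a Gaussian matrix with about $r+k\log p$ rows keeps every matrix of degree $k$ away from every incoherent row space.

Several ingredients are borrowed. Semidefinite relaxations of projections appear in \cite{LMTZ} and, for low-rank plus sparse problems, in \cite{BCJ,CP}. Our relaxation of sparsity is a variant of the $k$-support norm \cite{AFS}, and geometrically decreasing radii are familiar from \cite{Net}. Splitting the state into its last innovation and a predictable part, and then applying a self-normalized bound, follows \cite{SR}. The main probabilistic step uses the partition theorem of Marcus, Spielman and Srivastava \cite{MSS2}.

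\medskip
\textit{\textbf{Notation:}} We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms. The trace inner product is $\langle\cdot,\cdot\rangle$, the pseudoinverse is $A^+$ and the conjugate transpose is $A^\dagger$. The set $\Sp(k,s)$ consists of the $p\times p$ matrices with at most $s$ nonzero entries and at most $k$ in each row and column. The maps $\Pi_\Sp$ and $\Pi_r$ return a nearest point, in Frobenius norm, of $\Sp(k,s)$ and of the matrices of rank at most $r$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$.

\section{Model Formulation and Estimation Procedure}\label{sec:model}

We consider \eqref{eq:model} with independent $\epsilon^t\sim N(0,\Sigma)$, $\operatorname{rank}(L^*)\le r$ and $S^*\in\Sp(k,s)$, where $1\le r,k\le p$ and $1\le s\le kp$. The choice $k=p$ puts no restriction on the degrees. Rescaling the process does not change $B$, so we assume $I\preceq\Sigma\preceq\chi I$.

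\textit{Stability.} The spectral radius of $B$ is less than one and $\{X^t\}$ is stationary, with covariance $\Gamma=\Sigma+B'\Gamma B$. With $\mathcal B(z)=I-B'z$, its spectral density is given by $2\pi f(\theta)=\mathcal B(e^{i\theta})^{-1}\Sigma\,(\mathcal B(e^{i\theta})^{-1})^\dagger$. We measure dependence by any number $\kappa$ such that
\begin{equation}\label{eq:kappa}
2\pi\,u'f(\theta)u\le\kappa\quad\text{for all $\theta$ and all $2k$-sparse unit vectors }u\in\mathbb R^p.
\end{equation}
Stability measures of subprocesses were introduced in \cite{BM}. For such $u$ we have $1\le u'\Sigma u\le u'\Gamma u\le\kappa$. Also, \eqref{eq:kappa} holds with $\kappa=4\pi k\max_j\sup_\theta f_{jj}(\theta)$, which involves only the individual series.

Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of $\mathcal B^\dagger\mathcal B$ on the unit circle. The constant in \eqref{eq:blm} is $K_B=\phi^2\mu_{\max}^2/\Lambda_{\min}^2(\Sigma)$, where $\phi=\Lambda_{\max}(\Sigma)\{1+(1+\mu_{\max})/\mu_{\min}\}$. Our constants are never larger than those of \cite{BLM}.

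\begin{lem}\label{lem:compare}
If $\Lambda_{\min}(\Sigma)=1$ and $\chi,\kappa$ take their smallest values, then $\kappa\le\MM/\mm$ and $\chi\kappa\le K_B$.
\end{lem}
\begin{proof}
We have $\Sigma=2\pi\mathcal Bf\mathcal B^\dagger\succeq2\pi\mm\,\mathcal B\mathcal B^\dagger$, and $\mathcal B\mathcal B^\dagger$ averages to $I+B'B$ over the circle. Hence $2\pi\mm\le1\le\mu_{\max}$. Both claims now follow from $\kappa\le2\pi\MM\le\chi/\mu_{\min}\le\phi$ and $\chi\le\phi$.
\end{proof}

\textit{Identifiability.} Some assumption is needed to tell $L^*$ from $S^*$. We work under any one of the following three.
\begin{itemize}
\item[(A1)] Orthonormal bases $U,V$ of the column and row spaces of $L^*$ have squared row norms at most $\nu$, and $k\nu\le c_0/\{\kappa\log(e\kappa)\}$ for a small absolute constant $c_0$.
\item[(A2)] $\|S^*\|_2\le\rho$.
\item[(A3)] $\|L^*\|_{\max}\le\alpha/p$.
\end{itemize}
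With the usual incoherence parameter $\mu$ one has $\nu=\mu r/p$, so for bounded $\kappa$ condition (A1) reads $\mu rk\le cp$. Condition (A3) is that of \cite{BLM}. We set $\nu=1$ unless working under (A1), and $\rho=\infty$ unless working under (A2).

\subsection{Estimation Procedure}

Given $X^0,\dots,X^N$, let $\Y$, $\X$ and $E$ have rows $(X^t)'$, $(X^{t-1})'$ and $(\epsilon^t)'$ for $t=1,\dots,N$. Let $P$ project onto the column space of $\X$, and put $\bar\Y=P\Y$ and $\bar E=PE$. Then $\bar\Y=\X(L^*+S^*)+\bar E$. Define $\beta=2\sqrt{\kappa N}$ and
\begin{align*}
\K&=\operatorname{conv}\{G\in\Sp(2k,2s):\|G\|_F\le1\},\\
\W&=\{W:0\preceq W\preceq I_p,\ \tr W\le r,\ \max\nolimits_jW_{jj}\le\nu\}.
\end{align*}
We call the matrices that generate $\K$ \emph{atoms}.

One \emph{round} takes a current estimate $\tilde S\in\Sp(k,s)$ and a radius $\delta$, and solves
\begin{equation}\label{eq:prog}
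\begin{gathered}
\text{minimize }\ \|R\|_F^2,\qquad R=(\bar\Y-\X\tilde S)(I-W)-\X G+FW^{1/2},\\
\text{over }\ W\in\W,\quad G\in\delta\K\ \text{ with }\|\tilde S+G\|_2\le\rho,\quad F\in\mathbb R^{N\times p}\ \text{ with }\|F\|_F\le\beta\delta .
\end{gathered}
\end{equation}
Any feasible point whose objective is within $1$ of the minimum will do. The intended solution is $W=VV'$, which annihilates $L^*$ whatever its size, together with $G=S^*-\tilde S$ and $F=\X G$. Leaving $F$ free makes the problem convex after a change of variable (Section \ref{sec:alg}).

Under (A1) or (A2), the round returns
\[
S^{\rm new}=\Pi_\Sp(\tilde S+G).
\]
Under (A3), with $\clip$ denoting entrywise truncation to $[-\alpha/p,\alpha/p]$, it computes
\[
\bar B=\X^+(\bar\Y-R),\qquad \bar L=\Pi_r(\clip\bar B),\qquad S^{\rm new}=\Pi_\Sp(\bar B-\bar L).
\]
Given a target radius $\delta_*$, choose an integer $J\ge0$ with $2^J\delta_*\ge\|S^*\|_F$; Section \ref{sec:alg} gives explicit choices. Start from $\tilde S=0$ and run $J$ rounds with radii $2^J\delta_*,\dots,4\delta_*,2\delta_*$. The last iterate is $\hat S$, and $\hat L=\Pi_r(\X^+\Y-\hat S)$.

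\section{Theoretical Properties}\label{sec:theory}

For $1\le q\le p$ let $n(q)=q\log(e\kappa p/q)$. This function is increasing, and $n(q)\ge\max(q,\log p)$. Each assumption has its own sample size $N_0$ and non-identifiability error $\omega$:
\begin{center}
\begin{tabular}{c|c|c}
 & $N_0$ & $\omega^2$\\ \hline
(A1) & $\kappa\{n(k)+n(r)\}$ & $0$\\
(A2) & $\kappa\,n(k)$ & $\kappa r\rho^2(1+p/N)$\\
(A3) & $n(p)=p\log(e\kappa)$ & $\min(s,rk^2)\,\alpha^2/p^2$
\end{tabular}
\end{center}
Let $C_0$ be a large absolute constant, and put
\[
d=\ell\,rp+s\log(ep^2/s),
\]
where $\ell=\log(e\kappa)$. If $N\ge C_0p\MM^2/\mm^2$, all statements below also hold with $\ell=1$.

We begin with fixed $\X$ and $E$. Set $\eta=1/300$, let $Q$ project onto the column space of $\X L^*$, and consider the following conditions on a number $\tau\ge1$ and an $N\times p$ matrix $Z$.

\medskip\noindent
1) \textit{Deviation conditions.} We have $\sqrt r\,\|\bar E\|_2\le\tau$, and for all $G\in\K$,
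\[
\|\X G\|_F\le\beta,\qquad|\langle\X G,E\rangle|\le\beta\tau.
\]
2) \textit{Instrumented curvature.} For all $G\in\K$,
\[
\|ZG\|_F\le2\sqrt N,\qquad\langle ZG,\X G\rangle\ge N(\|G\|_F^2-\eta).
\]
3) \textit{Separation at radius $\delta$.} For all $W\in\W$ and all $G\in\K$ with $\|G\|_2\le\rho/\delta$,
\[
\max\{\|QZG\|_F,\ \|ZGW^{1/2}\|_F\}\le\eta N/\beta.
\]
The matrix $Z$ is used only in the analysis. None of these conditions requires $\X$ to be injective.

\begin{prop}\label{prop:det}
Suppose that $\tilde S\in\Sp(k,s)$, $\|\tilde S-S^*\|_F\le\delta$, condition 1) holds and $\delta\ge34\beta\tau/(\eta^2N)$. Then $\|S^{\rm new}-S^*\|_F\le\delta/2$ in each of the following cases:

(a) (A1) or (A2) holds, together with conditions 2) and 3);

(b) (A3) holds, $\X'\X\succeq(N/4)I$ and $\delta\ge48\omega$.
\end{prop}
\noindent The proof is in Appendix A. The next result verifies the conditions for VAR data.

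\begin{prop}\label{prop:dev}
Assume one of (A1)--(A3) and $N\ge C_0N_0$. Let $Z$ have rows $(\Sigma^{-1}\epsilon^{t-1})'$, $t=1,\dots,N$. With probability at least $1-C/p$:
\begin{enumerate}
\item condition 1) holds with $\tau=C\sqrt{\chi d}$;
\item if $N\ge C_0n(p)$, then $\X'\X\succeq(N/4)I$;
\item under (A1) or (A2), condition 2) holds, and condition 3) holds for every positive $\delta\ge C\omega$.
\end{enumerate}
\end{prop}
\noindent The proof is in Appendix B. Together, the two propositions give our main result.

\begin{prop}\label{prop:main}
There are absolute constants $c_0,C_0,C_1,C$ with the following property. Assume one of (A1)--(A3) and $N\ge C_0N_0$, and take $\delta_*^2=C_1(\chi\kappa d/N+\omega^2)$. Then, with probability at least $1-C/p$,
\begin{equation}\label{eq:main}
\|\hat S-S^*\|_F^2\le C\left\{\chi\kappa\,\frac{\ell\,rp+s\log(ep^2/s)}{N}+\omega^2\right\}.
\end{equation}
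If also $N\ge C_0p\log(e\kappa)$, the same bound holds for $\|\hat S-S^*\|_F^2+\|\hat L-L^*\|_F^2$.
\end{prop}
\noindent The proof is in Appendix A.

\medskip
\textit{Remark.} Case (A3) with $k=p$ contains \eqref{eq:blm}. Indeed, by Lemma \ref{lem:compare} the sample size of \cite{BLM} suffices, it permits $\ell=1$, and $\chi\kappa\le K_B$. For a network with $s\asymp kp$ and $rk\le p$, the non-vanishing term improves by a factor of order $p/(rk)$.

\textit{Remark.} Let $\kappa$ and $\chi$ be bounded. Under (A1), the average error per series satisfies
\[
\frac1p\|\hat S-S^*\|_F^2\lesssim\frac{r+k\log p}{N}\qquad\text{once }N\gtrsim(k+r)\log p .
\]
Under (A2) with bounded $\rho$ and $k\log p\lesssim N\lesssim p$, we have $\omega^2\lesssim rp/N$, so the same bound holds for arbitrarily coherent $L^*$. In that range the estimate $\hat L=0$ has squared error at most $r\|L^*\|_2^2\lesssim\|L^*\|_2^2\,rp/N$. Thus the joint bound \eqref{eq:blm} also extends down to $N\asymp k\log p$ when $\|L^*\|_2$ is bounded too. Finally, if the nonzero entries of $S^*$ exceed $2\theta$ in absolute value, thresholding $\hat S$ at $\theta$ misclassifies at most $\|\hat S-S^*\|_F^2/\theta^2$ entries.

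\medskip
We now show to what extent these bounds are sharp.

\begin{prop}\label{prop:lower}
Let $p\ge C$, and consider models with $\Sigma=I$ and $\|B\|_2\le1/2$, for which one may take $\chi=1$ and $\kappa=4$. In each case below, every estimator has the stated error with probability at least $1/2$ in some such model.

(a) If $s\le\min(kp/2,cp^2)$, then $\|\hat S-S^*\|_F^2\ge cs\min\{\log(p^2/s)/N,\,1/k\}$ in a model with $L^*=0$.

(b) If $r\le cp$, then $\|\hat L-L^*\|_F^2\ge cr\min(p/N,1)$ in a model with $S^*=0$, $\nu=4r/p$ and $\|L^*\|_{\max}\le\sqrt r/p$.

(c) For every $N$, the error $\|\hat S-S^*\|_F^2$ is at least $\min(s,rk^2)\alpha^2/(16p^2)$ under (A3) with $\alpha\le p/(2k)$. It is at least $\min(r,s)\rho^2/4$ under (A2) with $\rho\le1/2$. It is at least $1/16$ if $s\ge k^2$ and (A1) is relaxed to $k\nu\le1$.
\end{prop}
\noindent The proof is in Appendix C.

\medskip
\textit{Remark.} In these parameter ranges, and for $N\gtrsim p+k\log p$, the joint bound of Proposition \ref{prop:main} is the minimax rate under (A1) with $\nu\ge4r/p$, and under (A3) with $\sqrt r\le\alpha\le p/(2k)$. For $N\gtrsim(k+r)\log p$, the bound on $\hat S$ under (A1) is optimal whenever $rp\lesssim s\log(p^2/s)$. Part (a) shows that order $k\log(p/k)$ observations are necessary for a small error per series. Part (b) shows that $L^*$ cannot be estimated consistently when $N\lesssim p$, and part (c) that the condition $k\nu\le c$ is sharp up to its constant.

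\section{Computational Algorithm and its Complexity}\label{sec:alg}

Problem \eqref{eq:prog} is a semidefinite program of polynomial size with a bounded feasible set. To see this, take $\Theta=FW^{1/2}$ as the variable, so that $R$ is affine in $(W,G,\Theta)$. A matrix $\Theta$ has this form with $\|F\|_F\le\beta\delta$ if and only if
\[
\begin{pmatrix}T&\Theta\\ \Theta'&W\end{pmatrix}\succeq0\quad\text{for some $T$ with }\tr T\le\beta^2\delta^2 .
\]
In one direction take $T=FF'$. In the other, positivity gives $\Theta=T^{1/2}AW^{1/2}$ with $\|A\|_2\le1$, and we take $F=T^{1/2}A$.

Next, let $\mathcal Z$ be the set of $z\in[0,1]^{p\times p}$ with row and column sums at most $2k$ and total at most $2s$. It describes the flows in a network with integer capacities, so its vertices are the indicators of the supports allowed in $\Sp(2k,2s)$. With the convention $0/0=0$,
\[
\K=\Big\{G:\ \sum\nolimits_{i,j}G_{ij}^2/z_{ij}\le1\text{ for some }z\in\mathcal Z\Big\}.
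\]
The right side is convex and contains the atoms. Conversely, write $z=\sum_m\pi_mz^m$ as a mixture of vertices and put $G^m_{ij}=G_{ij}z^m_{ij}/z_{ij}$. Then $G=\sum_m\pi_mG^m$ and $\sum_m\pi_m\|G^m\|_F^2\le1$. Hence $\sum_m\pi_m\|G^m\|_F\le1$ and $G\in\K$. Similarly, $\Pi_\Sp(A)$ is found from a maximum-weight flow with weights $A_{ij}^2$.

It remains to choose $J$. Since $\Gamma\succeq B'B$, we have $\|B\|_F^2\le\tr\Gamma\le\kappa p$. Under (A1), $(I-UU')S^*=(I-UU')B$ and $\|U'S^*\|_F^2\le k\nu\|S^*\|_F^2$, so $\|S^*\|_F\le\sqrt{2\kappa p}$. Under (A2) and (A3), $\|S^*\|_F$ is at most $\rho\sqrt p$ and $\sqrt{\kappa p}+\alpha$, respectively. In every case $J\lesssim\log(2Np)$ rounds suffice.

\section{Performance with a Pervasive Factor}\label{sec:example}

We compare the guarantees in one explicit model. Let $p$ be even and large, let $u\perp v$ have entries $\pm p^{-1/2}$, and set
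\[
\Sigma=I,\qquad S^*=\tfrac12I,\qquad L^*=\sqrt p\,uv'.
\]
Every series loads on the factor $u'X^{t-1}$ with coefficient $\pm1$. Here $r=k=1$, $s=p$, $\nu=1/p$ and $\alpha=\sqrt p$. Since $(L^*)^2=0$,
\[
\mathcal B(z)^{-1}=gI+g^2z(L^*)',\qquad g=(1-z/2)^{-1},\qquad 2/3\le|g|\le2\ \text{ for }|z|=1.
\]
A $2$-sparse unit vector $x$ has $\|L^*x\|\le\sqrt2$, so we may take $\kappa=(2+4\sqrt2)^2$. On the other hand, $\mathcal B(z)$ and its inverse both have norm of order $\sqrt p$, so $\MM/\mm\asymp p^2$.

The bound \eqref{eq:blm} therefore requires $N\gtrsim p^5$, and its last term equals $1$. The contraction assumption of \cite{JS} fails because $\|B\|_2\ge\sqrt p$. Proposition \ref{prop:main} gives $p^{-1}\|\hat S-S^*\|_F^2\lesssim(\log p)/N$ for all $N\gtrsim\log p$.

\section{Discussion}

The low-rank component needs order $p$ observations, but the network can be estimated long before that. Our results are theoretical, and the semidefinite programs cost more than the proximal iterations of \cite{BLM}. As there, the tuning uses bounds on population quantities; here it also uses $r,k,s$. We have treated entrywise sparsity only. We do not know whether $rp/N$ is needed in the error of $\hat S$ alone when $rp\gg s\log p$, or whether the term $n(r)$ in the sample size can be reduced.

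\appendix

\section{Estimation Error Bounds}

We use two properties of projections. The triangle inequality gives $\|\Pi_\Sp(A)-S^*\|_F\le2\|A-S^*\|_F$. Also,
\begin{equation}\label{eq:rank}
\|\Pi_r(L^*+A_1+A_2)-L^*\|_F\le2\|A_1\|_F+2\sqrt{2r}\,\|A_2\|_2,
\end{equation}
because the difference $D_0$ on the left has rank at most $2r$ and satisfies $\|D_0\|_F^2\le2\langle D_0,A_1+A_2\rangle$.

\begin{proof}[Proof of Proposition \ref{prop:det}]
Put $\Delta=S^*-\tilde S\in\delta\K$ and $b=\beta\delta$. Since $\beta^2\ge4N$, the hypothesis on $\delta$ gives $b\ge\tau\ge1$. Let $V$ be an orthonormal basis of the row space of $L^*$. The point $(W,G,F)=(VV',\Delta,\X\Delta)$ is feasible and has $R=\bar E(I-VV')$. So the computed point $(W,G,F)$ satisfies $\|R\|_F^2\le\|\bar E\|_F^2+1$.

Let $H=\Delta-G\in2\delta\K$ and $F_1=F-(\X\Delta+\bar E)W^{1/2}$. Expanding $R$ gives $R=\bar E+D$, where
\[
D=\X L^*(I-W)+\X H+F_1W^{1/2}.
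\]
With $Q^\perp=I-Q$, it follows that
\begin{equation}\label{eq:key}
Q^\perp D=Q^\perp(\X H+F_1W^{1/2}).
\end{equation}
Both $Q$ and $W$ have trace at most $r$, so condition 1) gives
\[
\|Q\bar E\|_F\le\tau,\qquad\|\bar EW^{1/2}\|_F\le\tau,\qquad\|\X H\|_F\le2b,\qquad\|F_1\|_F\le3b.
\]
By \eqref{eq:key} and $\X'\bar E=\X'E$,
\begin{align*}
|\langle\bar E,D\rangle|&=|\langle Q\bar E,D\rangle+\langle E,\X H\rangle-\langle Q\bar E,\X H\rangle+\langle Q^\perp\bar EW^{1/2},F_1\rangle|\\
&\le\tau\|D\|_F+(2+2+3)b\tau .
\end{align*}
The bound on $\|R\|_F^2$ now yields
\[
\|D\|_F^2\le2\tau\|D\|_F+14b\tau+1\le\tfrac12\|D\|_F^2+17b\tau,
\]
and therefore
\begin{equation}\label{eq:D}
\|D\|_F^2\le34b\tau\le\eta^2N\delta^2 .
\end{equation}

(a) Put $G_0=H/(2\delta)\in\K$. Since $H=S^*-(\tilde S+G)$, we have $\|G_0\|_2\le\rho/\delta$. Pair \eqref{eq:key} with $ZG_0$, and use conditions 2) and 3) and \eqref{eq:D}:
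\begin{align*}
2\delta N(\|G_0\|_F^2-\eta)&\le\langle ZG_0,\X H\rangle\\
&=\langle Q^\perp ZG_0,D\rangle+\langle QZG_0,\X H\rangle-\langle Q^\perp ZG_0W^{1/2},F_1\rangle\\
&\le2\sqrt N\|D\|_F+5b\,\eta N/\beta\ \le\ 7\eta N\delta .
\end{align*}
Hence $\|G_0\|_F^2\le9\eta/2\le1/64$. Thus $\|H\|_F\le\delta/4$, and $\|S^{\rm new}-S^*\|_F\le2\|H\|_F\le\delta/2$.

(b) Here $\bar B=B-\X^+D$, so $\|\bar B-B\|_F\le2\eta\delta$. Write
\[
\clip\bar B-L^*=(\clip\bar B-\clip B)+(\clip B-L^*).
\]
The first term has Frobenius norm at most $2\eta\delta$. The second vanishes off the support of $S^*$ and has entries bounded by $2\alpha/p$. Its Frobenius norm is thus at most $2\sqrt s\,\alpha/p$ and its spectral norm at most $2k\alpha/p$. Using the better of the two in \eqref{eq:rank} gives $\|\bar L-L^*\|_F\le4\eta\delta+6\omega$. Therefore
\[
\|S^{\rm new}-S^*\|_F\le2\|\bar B-B\|_F+2\|\bar L-L^*\|_F\le12\eta\delta+12\omega\le\delta/2.\qedhere
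\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Work on the event of Proposition \ref{prop:dev}, which does not depend on the iterates. We have $(\beta\tau/N)^2\le C\chi\kappa d/N$. So, for $C_1$ large, Proposition \ref{prop:det} applies at every radius $\delta\ge\delta_*$. Induction over the rounds gives $\|\hat S-S^*\|_F\le\delta_*$.

If $N\ge C_0n(p)$, then $\X^+\Y-\hat S=L^*+(S^*-\hat S)+\X^+\bar E$ and $\sqrt r\,\|\X^+\bar E\|_2\le2\tau/\sqrt N$. By \eqref{eq:rank}, $\|\hat L-L^*\|_F\le2\delta_*+6\tau/\sqrt N\le C\delta_*$.
\end{proof}

\section{Deviation Bounds}

We use Gaussian concentration, Bernstein's inequality, and the bound $\sqrt N+\sqrt m$ on the expected norm of an $N\times m$ standard Gaussian matrix \cite{Ver}. We also need the following three tools.

\begin{itemize}
\item[(T1)] The unit ball of an $m$-dimensional normed space has a $1/4$-net of size at most $9^m$. The supremum of a seminorm over the ball is at most $4/3$ times its maximum over the net. For a bilinear form and two such nets the factor is at most $2$.
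\item[(T2)] \cite[Theorem 1]{APS}. Let the rows of $A$ be predictable, let the entries of the vector $\xi$ be adapted and conditionally centered Gaussian with variance at most $1$, and let $V_0\succ0$ be deterministic. With probability at least $1-e^{-x}$,
\[
\|(V_0+A'A)^{-1/2}A'\xi\|^2\le\log\det(I+V_0^{-1}A'A)+2x .
\]
\item[(T3)] \cite[Corollary 1.5]{MSS2}. If $\sum_ju_ju_j'\preceq I$ and $\|u_j\|^2\le1/m$ for all $j$, where $m$ is an integer, then the indices split into $m$ classes on each of which $\|\sum u_ju_j'\|_2\le4/m$. The result is stated there for $\sum_ju_ju_j'=I$; adding short vectors reduces to that case.
\end{itemize}

Let $E_-$ have rows $(\epsilon^{t-1})'$, so that $Z=E_-\Sigma^{-1}$. The matrix $M=\X-E_-$ has rows $(B'X^{t-2})'$, which are predictable relative to those of $Z$. Write $|w|=\|\Sigma^{1/2}w\|\ge\|w\|$ and $|h|_*=\|\Sigma^{-1/2}h\|\le\|h\|$. Put $\bar k=\min(2k,p)$. Then $n(\bar k)\le2n(k)$, and there are at most $e^{2n(k)}$ coordinate subspaces of dimension $\bar k$.

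Let $\Ev$ be the event that, for all $2k$-sparse unit vectors $u$,
\[
\|\X u\|\le\beta,\qquad\|E_-u\|\le\beta,\qquad\|Zu\|\le2\sqrt N .
\]
For fixed $u$, the vector $\X u$ is Gaussian with a Toeplitz covariance matrix whose norm is at most $\kappa$, by \eqref{eq:kappa}. So $\|\X u\|\le\frac32\sqrt{\kappa N}$ except with probability $e^{-N/8}$. The same argument applies to $E_-u$, and to $Zu$ with $1$ in place of $\kappa$. In all three cases $N\ge C_0n(k)$, so (T1) gives $\mathbb P(\Ev^c)\le3e^{Cn(k)-N/8}\le C/p$.

On $\Ev$, both $\|M\|_F^2$ and $\|\X\|_F^2$ are at most $16\kappa Np$. By concavity of the logarithm, for $A\in\{M,\X\}$ and any $p\times q$ matrix $O$ with orthonormal columns,
\begin{equation}\label{eq:logdet}
\log\det(I+O'A'AO/N)\le q\log(1+16\kappa p/q)\le3n(q).
\end{equation}

\begin{lem}\label{lem:iv}
Let $\Hs_1,\Hs_2\subset\mathbb R^p$ be deterministic subspaces of dimension at most $q$, and let $n(q)\le x\le cN$. On $\Ev$, outside an event of probability $Ce^{-x}$, all $h\in\Hs_1$ and $w\in\Hs_2$ satisfy
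\[
\|\X w\|\ge\tfrac12\sqrt N\,|w|,\qquad|\langle Zh,\X w\rangle-Nh'w|\le C\sqrt x\,\|h\|\,\|\X w\| .
\]
\end{lem}
\begin{proof}
Gaussian concentration gives $\|E_-w\|\le(\sqrt N+C\sqrt x)|w|$ on $\Hs_2$. The quantity $\langle Zh,E_-w\rangle$ is a sum of $N$ independent products of two Gaussians. Each product has mean $h'w$, and its factors have standard deviations $|h|_*$ and $|w|$. Since $q\le x\le N$, Bernstein's inequality and (T1) give, uniformly in $h$ and $w$,
\[
|\langle Zh,E_-w\rangle-Nh'w|\le C\sqrt{Nx}\,|h|_*|w| .
\]
Let $O$ be an orthonormal basis of $\Hs_2$. Apply (T2) with $A=MO$, $V_0=NI$ and $\xi=Zh$, for $h$ in a net of the $|\cdot|_*$-ball of $\Hs_1$. By (T1), \eqref{eq:logdet} and Cauchy--Schwarz,
\[
|\langle Zh,Mw\rangle|\le C\sqrt x\,|h|_*(N\|w\|^2+\|Mw\|^2)^{1/2}.
\]
Adding the two bounds and using $\|Mw\|\le\|\X w\|+\|E_-w\|$, we get
\begin{equation}\label{eq:iv}
|\langle Zh,\X w\rangle-Nh'w|\le C\sqrt x\,|h|_*(\|\X w\|+\sqrt N|w|).
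\end{equation}
The same argument proves \eqref{eq:iv} with $\Sigma\Hs_2$ in place of $\Hs_1$. For $h=\Sigma w$ we have $Zh=E_-w$, $|h|_*=|w|$ and $h'w=|w|^2$. Hence
\[
(N-C\sqrt{Nx})\,|w|\le(\sqrt N+C\sqrt x)\,\|\X w\| .
\]
This is the first claim when $c$ is small. Substituting it in \eqref{eq:iv} gives the second.
\end{proof}

The next lemma is the step that allows $N\ll p$ under (A1). A bound through $\|Z\|_2$ would have $pk\nu$, which is at least $kr$ when $L^*$ has rank $r$, in place of $r+n(k)$.

\begin{lem}\label{lem:sep}
Let $k\nu\le1$. With probability at least $1-C/p$, for all $G\in\K$ and $W\in\W$,
\[
\|ZGW^{1/2}\|_F^2\le C\left\{Nk\nu\log\frac{e}{k\nu}+r+n(k)\right\}.
\]
\end{lem}
\begin{proof}
\textit{Step 1: a uniform decomposition.} We claim that, with probability at least $1-C/p$, every $p\times m$ matrix $A$ with $m\le p$ and $2k$-sparse columns admits a decomposition $ZA=Y_1+Y_2+Y_3$ with
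\begin{equation}\label{eq:dec}
\|Y_1\|_2\le C\sqrt N\|A\|_2,\quad\|Y_2\|_2\le C\sqrt m\|A\|_2,\quad\|Y_3\|_F\le C\sqrt{m\,n(k)}\,\|A\|_2 .
\end{equation}
Define a norm on $N\times m$ matrices by
\[
|Y|_m=\min_{Y=Y_0+Y_3}\left\{\frac{\|Y_0\|_2}{\sqrt N+\sqrt m}+\frac{\|Y_3\|_F}{\sqrt{m\,n(k)}}\right\}.
\]
Write $Z=Z_0\Sigma^{-1/2}$ with $Z_0$ standard Gaussian. For fixed $A$ with $\|A\|_2\le1$, the variable $|ZA|_m$ has mean at most $1$ and is $(m\,n(k))^{-1/2}$-Lipschitz in $Z_0$. So it exceeds $1+y$ with probability at most $e^{-y^2mn(k)/2}$.

The matrices $A$ lie in at most $e^{2mn(k)}$ coordinate spaces of dimension $m\bar k$. Apply (T1) in each, with the spectral norm, and take $y$ to be a large constant. Then $|ZA|_m\le C\|A\|_2$ for all $A$, except with probability $e^{-mn(k)}$. These probabilities sum over $m$ to at most $C/p$. Splitting $Y_0$ in the ratio $\sqrt N:\sqrt m$ gives \eqref{eq:dec}.

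\textit{Step 2: partitioning the columns.} By convexity we may assume that $G$ is an atom. Order its columns by decreasing norm; $\W$ is invariant under this relabeling. For $i\ge0$ with $2^i\le p$, let $I_i=\{2^i,\dots,2^{i+1}-1\}\cap[1,p]$, let $t_i$ be the norm of column $2^i$, and put $a_i^2=2^it_i^2$. For $i\ge1$, the columns numbered in $(2^{i-1},2^i]$ have total squared norm at least $a_i^2/2$. Hence $\sum_ia_i^2\le2$. Blocks with $t_i=0$ may be ignored.

The rows of $G$ are $2k$-sparse, so Cauchy--Schwarz shows that the columns in $I_i$ form a matrix of squared spectral norm at most $2kt_i^2$. Apply (T3), with $m=2k$, to these columns divided by $\sqrt{2k}\,t_i$. It splits $I_i$ into $2k$ classes, each forming a matrix of spectral norm at most $2t_i$.

Apply \eqref{eq:dec} to every class and reassemble the columns, obtaining $ZG=Y_1+Y_2+Y_3$. Squared spectral norms are subadditive when matrices are placed side by side. Therefore
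\[
\|Y_2\|_2^2\le C\sum_ia_i^2\le C,\qquad\|Y_3\|_F^2\le Cn(k),
\]
and so $\|(Y_2+Y_3)W^{1/2}\|_F^2\le C\{r+n(k)\}$. Let $\Psi_i$ consist of the columns of $Y_1$ in $I_i$. It is made of $2k$ pieces of spectral norm at most $C\sqrt N\,t_i$, and this number also bounds the norm of each column. Thus
\[
\|\Psi_i\|_2^2\le CNk\,2^{-i}a_i^2,\qquad\|\Psi_i\|_F^2\le CNa_i^2 .
\]

\textit{Step 3: summing over blocks.} Let $W^{ij}$ be the $I_i\times I_j$ block of $W$. Then $\|Y_1W^{1/2}\|_F^2=\sum_{i,j}\gamma_{ij}$, where $\gamma_{ij}=\gamma_{ji}=\tr(\Psi_iW^{ij}\Psi_j')$. Since $W^2\preceq W$, we have $\|W^{ij}\|_F^2\le\tr W^{ii}\le2^i\nu$. For $i\le j$ this gives two bounds:
\begin{align*}
|\gamma_{ij}|&\le\sqrt{\gamma_{ii}\gamma_{jj}}\le\|\Psi_i\|_2\|\Psi_j\|_2\sqrt{\tr W^{ii}\,\tr W^{jj}}\le CNk\nu\,a_ia_j,\\
|\gamma_{ij}|&\le\|\Psi_i\|_F\|W^{ij}\|_F\|\Psi_j\|_2\le CN\sqrt{k\nu}\;2^{-(j-i)/2}a_ia_j .
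\end{align*}
Since $\sum_ia_ia_{i+g}\le2$ for every $g\ge0$,
\[
\sum_{i,j}\gamma_{ij}\le CN\sum_{g\ge0}\min\{k\nu,\sqrt{k\nu}\,2^{-g/2}\}\le CNk\nu\log\frac e{k\nu}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dev}]
We work on $\Ev$. Each step discards an event of probability at most $C/p$.

\textit{Part 2.} Apply Lemma \ref{lem:iv} with $\Hs_2=\mathbb R^p$ and $x=n(p)$.

\textit{Part 1.} The bound $\|\X G\|_F\le\beta$ holds for atoms, column by column, and extends to $\K$ by convexity. For a fixed atom $G$ and $\lambda>0$, successive conditioning shows that
\[
\mathbb E\exp\{\lambda\langle\X G,E\rangle-\lambda^2\chi\|\X G\|_F^2/2\}\le1 .
\]
Hence $\mathbb P(\Ev\cap\{\langle\X G,E\rangle>\beta\sqrt{2\chi x}\})\le e^{-x}$, and likewise for $-G$. There are at most $\exp\{Cs\log(ep^2/s)\}$ admissible supports, each of size at most $2s$. By (T1) and convexity, $|\langle\X G,E\rangle|\le C\beta\sqrt{\chi s\log(ep^2/s)}$ on $\K$.

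It remains to show $\|\bar E\|_2^2\le C\chi\ell p$. If $N<C_0n(p)$, then $\|\bar E\|_2^2\le\|E\|_2^2\le C\chi(N+p)\le C\chi n(p)$. Otherwise Part 2 gives $NI+\X'\X\preceq5\X'\X$. By (T1), (T2) and \eqref{eq:logdet},
\[
\|\bar E\|_2^2\le5\|(NI+\X'\X)^{-1/2}\X'E\|_2^2\le C\chi n(p).
\]
This covers $\ell=\log(e\kappa)$.

Now let $N\ge C_0p\MM^2/\mm^2$. For a unit vector $v$, the Gaussian vector $\X v$ has covariance of norm at most $2\pi\MM$. Bernstein's inequality and (T1) give $\|\X'\X/N-\Gamma\|_2\le C\MM\sqrt{p/N}\le\pi\mm$. Since $\Gamma\succeq2\pi\mm I$, we obtain $\frac12N\Gamma\preceq\X'\X\preceq\frac32N\Gamma$. Repeating the previous argument with $V_0=N\Gamma$, for which the log-determinant is at most $p$, gives $\|\bar E\|_2^2\le C\chi p$.

\textit{Part 3, condition 2).} The bound $\|ZG\|_F\le2\sqrt N$ follows from $\Ev$. Apply Lemma \ref{lem:iv}, with $x=5n(k)$, to all pairs of coordinate subspaces of dimension $\bar k$. For $2k$-sparse $h$ and $w$,
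\[
|\langle Zh,\X w\rangle-Nh'w|\le C\sqrt{\kappa N\,n(k)}\,\|h\|\|w\|\le\eta N\|h\|\|w\|,
\]
because $N\ge C_0\kappa n(k)$. Summing over columns gives $|\langle ZG_1,\X G_2\rangle-N\langle G_1,G_2\rangle|\le\eta N$ for atoms $G_1,G_2$. By bilinearity the same holds on $\K\times\K$.

\textit{Part 3, condition 3).} The target is $\eta N/\beta=\frac\eta2\sqrt{N/\kappa}$. Under (A2), both norms in condition 3) are at most $\sqrt r\,\|Z\|_2\,\rho/\delta$, and $\|Z\|_2\le C\sqrt{N+p}$. The target is met for $\delta\ge C\omega$.

Under (A1), apply Lemma \ref{lem:iv} with $x=3n(k)+n(r)$, with $\Hs_2$ the column space of $L^*$, and with $\Hs_1$ ranging over the coordinate subspaces of dimension $\bar k$. For $2k$-sparse $h$ and $w\in\Hs_2$,
\[
|h'w|\le\|h\|_1\|w\|_\infty\le\sqrt{2k\nu}\,\|h\|\|w\|\le2\sqrt{2k\nu/N}\,\|h\|\|\X w\| .
\]
Hence $|\langle Zh,\X w\rangle|\le C(\sqrt{Nk\nu}+\sqrt x)\|h\|\|\X w\|$. The range of $Q$ is $\X\Hs_2$, so $\|QZh\|^2\le C(Nk\nu+x)\|h\|^2$. Summing over columns and using convexity gives $\|QZG\|_F^2\le C(Nk\nu+x)$ on $\K$.

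Together with Lemma \ref{lem:sep}, this bounds both squared norms in condition 3) by
\[
C\left\{Nk\nu\log\frac e{k\nu}+n(k)+n(r)\right\}\le\frac{CN}{\kappa}\left\{c_0\Big(2+\log\frac1{c_0}\Big)+\frac1{C_0}\right\}.
\]
Here we used (A1) and the monotonicity of $y\log(e/y)$ on $(0,1]$. The right side is at most $\eta^2N/(4\kappa)$ for small $c_0$ and large $C_0$.
\end{proof}

\section{Lower Bounds}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $\mathbb P_B$ be the law of $(X^0,\dots,X^N)$. In these models $I\preceq\Gamma\preceq\frac43I$ and $\Gamma-I=B'\Gamma B$, so
\[
\mathrm{KL}(\mathbb P_B\|\mathbb P_0)=\tfrac12\{\tr(\Gamma-I)-\log\det\Gamma\}+\tfrac N2\tr(B'\Gamma B)\le2N\|B\|_F^2 .
\]
Suppose that $m\ge16$ matrices have pairwise Frobenius distances at least $\zeta$ and satisfy $8N\|B\|_F^2\le\log m$. By Fano's inequality, every estimator has error at least $\zeta/2$ with probability at least $1/2$ at one of them.

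(a) Build an admissible support of size $s$ one entry at a time. At each step fewer than $p/2$ rows and fewer than $p/2$ columns are full, so there are at least $p^2/4-s\ge p^2/8$ choices. This gives at least $(p^2/(8s))^s$ supports. At most $2^s(2ep^2/s)^{s/2}$ of them share more than $s/2$ entries with a given one. For $s\le cp^2$, a greedy choice therefore yields $m\ge16$ supports with $\log m\ge\frac s4\log(p^2/s)$ and pairwise symmetric differences of size at least $s$.

By \cite{MSS1}, the edges of any bipartite graph of maximal degree at most $k$ can be signed so that the signed adjacency matrix has norm at most $2\sqrt k$. Sign each support in this way and multiply by $\theta$, where $\theta^2=c\min\{\log(p^2/s)/N,1/k\}$. The resulting matrices have spectral norm at most $1/2$ and squared Frobenius norm $s\theta^2$. Fano's inequality applies with $\zeta^2=s\theta^2$.

(b) Let the columns of $U$ be the normalized indicators of $r$ disjoint sets of size $\lfloor p/r\rfloor$. For $r\le cp$, at least half of the matrices $A\in\{\pm1\}^{p\times r}$ have all singular values in $[\sqrt p/2,2\sqrt p]$ \cite[Theorem 5.39]{Ver}. By Hoeffding's inequality and a greedy choice, $m\ge\frac12e^{pr/8}$ of these differ pairwise in at least $pr/4$ entries.

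Put $L^*=\theta UA'/\sqrt p$ with $\theta^2=c\min(p/N,1)$. Orthonormal bases of its row and column spaces have squared row norms at most $4r/p$. Moreover $\|L^*\|_2\le1/2$, $\|L^*\|_{\max}\le\sqrt r/p$ and $\|L^*\|_F^2=r\theta^2$. Fano's inequality applies with $\zeta^2=r\theta^2$.

(c) If both $(L^*,S^*)=(B,0)$ and $(0,B)$ are admissible, the data have the same law under the two. So $\|\hat S-S^*\|_F\ge\|B\|_F/2$ with probability at least $1/2$ under one of them.

For (A3), let $B$ have constant diagonal blocks with entries $\alpha/p$, and zeros elsewhere. If $s<k^2$, use one block of side $\lfloor\sqrt s\rfloor$. Otherwise use $\min(r,\lfloor s/k^2\rfloor)$ blocks of side $k$, which fit because $s\le kp$. Then $\|B\|_2\le1/2$, and $B$ has at least $\min(s,rk^2)/4$ nonzero entries. For (A2), take $\rho$ times a diagonal projection of rank $\min(r,s)$. For the last claim, take one $k\times k$ block with entries $1/(2k)$, which has $\nu=1/k$ and $\|B\|_F=1/2$.
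\end{proof}

\end{document}
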